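# Learning finite semigroups and monoids: a classification of all pseudovarieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every pseudovariety of finite semigroups and every $0\le\varepsilon\le10^{-3}$, we determine up to a constant factor how many multiplication queries a randomized algorithm needs to recover an expected $1-\varepsilon$ fraction of the Cayley table of an unknown member of order at most $n$. There are four possibilities: at most $1$, $\Theta(n)$, $\Theta(\min\{n^2,n^{3/2}/\sqrt\varepsilon\})$ and $\Theta(n^2)$. The fourth case arises exactly when the pseudovariety contains one of seven semigroups of order at most four. The third bound is also tight for the class of all finite inverse semigroups when inversion queries are allowed. For pseudovarieties of monoids we obtain a zero–one law. If all members are Clifford monoids, then $o(n^2)$ queries can recover a $1-o(1)$ fraction of the table. Otherwise, $o(n^2)$ queries recover only an $o(1)$ fraction in the worst case.

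*Keywords:* Query complexity; Semigroup; Monoid; Semilattice; Pseudovariety

## 1. Introduction

Zumbrägel et al. [16] ask when a hidden binary operation on an $n$-element set can be recovered with far fewer than $n^2$ queries. They show that $n$ queries suffice for Abelian groups, and Balister et al. [2] obtain $(1+o(1))n$ for all groups. Chang [5] asks which of the group axioms are responsible. He shows that $o(n^2)$ queries recover only an expected $o(1)$ fraction of the table of some Abelian loop, and likewise for some commutative aperiodic monoid and some commutative semiring. So neither associativity nor the existence of inverses can simply be dropped.

These results leave open what happens under all the other systems of axioms. This paper answers the question for every system of identities that includes associativity, and more generally for every pseudovariety of finite semigroups. Suppose that the unknown semigroup has order at most $n$ and that an expected fraction $\varepsilon\in[0,10^{-3}]$ of the output may be wrong. Theorem 19 shows that the randomized query complexity is given by the first applicable row below.

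| Members of the pseudovariety | Queries |
|---|---|
| all left zero, all right zero, or all null | at most $1$ |
| all inflations of completely simple semigroups | $\Theta(n)$ |
| all inflations of Clifford semigroups | $\Theta(\min\{n^2,\ n^{3/2}/\sqrt\varepsilon\})$ |
| any other case | $\Theta(n^2)$ |

The last row applies if and only if one of seven semigroups of order at most four satisfies the axioms. For exact recovery the last two rows merge, so there is nothing between linear and quadratic complexity. For approximate recovery, group inverses are not needed after all. Every finite inverse semigroup, and in particular every semilattice, can be learned to error $\varepsilon$ in polynomial time with $O(n^{3/2}/\sqrt\varepsilon)$ multiplication and inversion queries (Theorem 11).

For semigroups, our quadratic lower bound concerns a small constant error. For monoids we prove the stronger hardness considered by Chang and find its exact scope. It holds for a pseudovariety of monoids if and only if some member is not a Clifford monoid (Theorem 20). We do not classify classes of loops or semirings.

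Several related works concern lattices. There are $2^{\Theta(n^{3/2})}$ lattices of order $n$ [9,10], so a standard union bound learns semilattices from $O(n^{3/2}/\varepsilon)$ random entries. That argument gives neither an efficient algorithm nor the right dependence on $\varepsilon$. Munro et al. [13], building on Talamo and Vocca [15], store a known lattice by tabulating the meets with a few selected elements. Our landmarks play a similar role, although they must be chosen without knowing the order. Our hard semilattices blow up a point–line incidence graph by random matchings, an idea used by Morris and Saxton [12] to count graphs without a given even cycle.

Excluding small semigroups is a standard method in the theory of varieties. Our structural argument (Theorem 17) is in the tradition of Golubov and Sapir [6], and the excluded semigroups are familiar in that subject. Stober et al. [14] classify pseudovarieties by a different measure, the length of straight-line programs.

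Section 2 collects definitions and known facts. Section 3 gives the algorithms, and Section 4 gives the matching lower bound for semilattices. Section 5 treats the seven obstructions. Sections 6 and 7 complete the classifications for semigroups and monoids. The Appendix recalls a linear-query algorithm for groups.

## 2. Preliminaries

All semigroups are finite. We refer to [1,8,11] for background. Write $[m]=\{1,\dots,m\}$. Each element $x$ has a unique idempotent power $x^\omega$, and we put $x^{\omega+1}=xx^\omega$. We call $x$ a *group element* if $x^{\omega+1}=x$, or equivalently if $x=x^j$ for some $j\ge2$. The maximal subgroup with identity $e$ is denoted $G_e$. The *dual* of a semigroup is obtained by reversing its multiplication.

**Definition 1.** A semigroup is

- *left zero* if $xy=x$ for all $x,y$, and *right zero* if $xy=y$ for all $x,y$;
- *null* if all products are equal, and *nilpotent* if all sufficiently long products are equal;
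- a *semilattice* if it is commutative and all its elements are idempotent;
- *completely simple* if it has no proper ideal;
- *Clifford* if all its elements are group elements and its idempotents are central;
- *inverse* if each $x$ has a unique $x^{-1}$ with $xx^{-1}x=x$ and $x^{-1}xx^{-1}=x^{-1}$.

A Clifford semigroup is inverse, with inverses taken in its maximal subgroups. Let $L_m$, $R_m$ and $N_m$ be the left zero, right zero and null semigroups of order $m$. Let $U$ be the two-element semilattice.

**Definition 2.** A semigroup $S$ is an *inflation* of a subsemigroup $K$ if there is a map $x\mapsto\bar x$ from $S$ to $K$ that fixes $K$ pointwise and satisfies $xy=\bar x\bar y$ for all $x,y\in S$. The case $S=K$ is allowed.

**Definition 3.** A *pseudovariety* of semigroups is a nonempty class of finite semigroups closed under subsemigroups, homomorphic images and finite direct products. Pseudovarieties of monoids are defined in the same way, using submonoids.

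The finite models of any set of identities form a pseudovariety.

An algorithm is given the underlying set of $S$ and may adaptively query products $xy$. It outputs a table $S\times S\to S$, which need not be associative. Its *error* is the expected fraction of wrong entries. Inversion queries are allowed only where stated.

**Definition 4.** For a class $\mathbf V$, let $Q_{\mathbf V}(n,\varepsilon)$ be the infimum of all $q$ for which some randomized algorithm, on every $S\in\mathbf V$ with $|S|\le n$, makes at most $q$ queries in expectation and has error at most $\varepsilon$.

When $\varepsilon=0$, we read $1/\varepsilon$ as $\infty$. Our lower bounds concern the expected number of queries, while our upper bounds hold on every run.

**Fact 5** (Birkhoff; see [3]). *If a finite semigroup $T$ satisfies every identity of a finite semigroup $A$, then every pseudovariety containing $A$ contains $T$. The same holds for monoids.*

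**Fact 6** ([8]). *The minimal ideal of a finite semigroup is completely simple. If $K$ is completely simple and $e\in K$ is idempotent, then $K$ can be identified with a set $I\times G_e\times\Lambda$ under a multiplication*
$$(i,g,\lambda)(i',g',\lambda')=(i,\,g\,p_{\lambda i'}\,g',\,\lambda'),$$
*where $p_{\lambda i}\in G_e$, $p_{1i}=p_{\lambda1}=1$ and $e=(1,1,1)$. A union of groups that is not Clifford contains $L_2$ or $R_2$.*

In an inverse semigroup the idempotents form a semilattice $E$, ordered by $e\le f$ if $ef=e$. Write ${\downarrow}f=\{e\in E:e\le f\}$, $d(x)=x^{-1}x$ and $r(x)=xx^{-1}$. A product $xy$ is *composable* if $d(x)=r(y)$. Idempotents $e,f$ are *equivalent* if $d(x)=e$ and $r(x)=f$ for some $x$. This is an equivalence relation.

**Fact 7** ([11]). *The following hold in an inverse semigroup.*

(i) *For $e\in E$ we have $d(xe)=d(x)e$. If $xy$ is composable, then $d(xy)=d(y)$ and $r(xy)=r(x)$.*

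(ii) *Equivalent idempotents $e,f$ satisfy $|G_e|=|G_f|$ and $|{\downarrow}e|=|{\downarrow}f|$.*

(iii) *If $e\le d(x)$ and $e\le r(y)$, then $(xe)(y^{-1}e)^{-1}$ is composable. For $e=d(x)r(y)$ it equals $xy$.*

(iv) *If $xy$ is composable, $e\le d(y)$ and $e'=r(ye)$, then $e'\le d(x)$, and $(xy)e$ equals the composable product $(xe')(ye)$.*

Sharper query bounds than the next one appear in [2]. The Appendix gives a short proof that includes the running time.

**Fact 8.** *Given its identity element, the table of a group $G$ and a generating set of size at most $\log_2|G|$ can be found deterministically in polynomial time with at most $4|G|$ queries.*

## 3. Learning inverse semigroups and inflations

Let $S$ be an inverse semigroup of order $n$, with multiplication and inversion queries. Let $\mu$ be a distribution on $S\times S$ from which the algorithm can sample. Fix $k\in[n]$ and put $\tau=n/k$. The algorithm has four steps.

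**Step 1: composable products.** Query $x^{-1}$ and $x^{-1}x$ for all $x$. This determines $E$, the maps $d$ and $r$, and the sets $G_e$.

In each equivalence class of idempotents choose a *base* $b$ uniformly at random, and apply Fact 8 to $G_b$. For each $f$ in the class choose $t_f$ with $d(t_f)=f$ and $r(t_f)=b$. With two queries per element, compute
$$g_x=t_{r(x)}\,x\,t_{d(x)}^{-1}\in G_b,$$
where $b$ is the base equivalent to $d(x)$.

Since $x=t_{r(x)}^{-1}g_xt_{d(x)}$, the triple $(r(x),g_x,d(x))$ determines $x$. A composable product $xy$ has the triple $(r(x),g_xg_y,d(y))$. Thus $O(n)$ queries determine all composable products.

Let $\Sigma$ consist of all the $t_f$, all the $t_f^{-1}$, and the chosen generators of the groups $G_b$. For every $x$ we can compute a composable factorization $x=s_1\cdots s_l$ with $s_i\in\Sigma$ and $l\le n+2$. Each $d(s_i)$ is equivalent to $d(x)$.

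**Step 2: landmarks.** Choose $z_1,\dots,z_k\in S$ uniformly and independently. Call the elements of $Y=\{d(z_1),\dots,d(z_k)\}$ *landmarks*, and query $xy$ for all $x\in S$ and $y\in Y$. For $e\in E$ and $x\in S$, the answers determine
$$Y_e=\{y\in Y:e\le y\}\qquad\text{and}\qquad x^{[e]}=x\prod_{y\in Y_e}y.$$
We have $x^{[e]}e=xe$. If $e\le d(x)$, then
$$e\le d(x^{[e]})\le d(x),\qquad\text{and}\qquad d(x^{[e]})=d(x)\iff Y_e=Y_{d(x)}.\tag{1}$$

**Step 3: large groups.** Call $G_b$ *large* if $\log_2|G_b|>\tau$. Query $se$ for every chosen generator $s$ of a large group and every $e\in E$. The answer also shows whether $e\le d(s)$, since this is equivalent to $d(se)=e$.

As $(\log_2a)^2\le2a$ for $a\ge1$, the number of these generators is at most $\sum_b2|G_b|/\tau\le2k$. So this step uses at most $2nk$ queries. Let $\Sigma'$ be the set of the remaining members of $\Sigma$.

Before giving the last step, we describe what the algorithm deduces. A pair $(x,e)\in S\times E$ is *valid* if $e\le d(x)$. The algorithm maintains a set $\Gamma$ of valid pairs $(x,e)$, together with their values $xe$. Initially $\Gamma$ contains all pairs $(x,d(x))$ and the valid pairs queried in Step 3. It is kept closed under two rules.

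- **(R1)** If $(x^{[e]},e)\in\Gamma$, add $(x,e)$.
- **(R2)** If $xy$ is composable, $(y,e)\in\Gamma$ and $(x,r(ye))\in\Gamma$, add $(xy,e)$.

The added pairs are valid, and their values follow without queries from Step 2, Fact 7(iv) and Step 1.

Call a pair $(s,e)$ *critical* if $s\in\Sigma'$, $e<d(s)$ and $Y_e=Y_{d(s)}$. The algorithm is not given the set of critical pairs, because it does not know the order on $E$. However, every gap in its knowledge leads to one of them.

**Lemma 9.** *Given a valid pair $(x,e)\notin\Gamma$, a critical pair outside $\Gamma$ can be found in polynomial time without queries.*

**Proof.** We use induction on $|{\downarrow}d(x)|$. Factor $x=s_1\cdots s_l$ as in Step 1 and put $e_l=e$. For $i=l,l-1,\dots$, as long as $(s_i,e_i)\in\Gamma$, compute $e_{i-1}=r(s_ie_i)$. Every pair $(s_i,e_i)$ reached is valid by Fact 7(iv). If all $l$ pairs were in $\Gamma$, then (R2) would give $(x,e)\in\Gamma$. So we reach a valid pair $(s,c)\notin\Gamma$ with $s\in\Sigma$.

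The initial contents of $\Gamma$ force $c<d(s)$ and $s\in\Sigma'$. If $Y_c=Y_{d(s)}$, then $(s,c)$ is critical. Otherwise, (1) shows that $(s^{[c]},c)$ is valid and that $d(s^{[c]})<d(s)$. This pair is outside $\Gamma$ by (R1). By Fact 7(ii),
$$|{\downarrow}d(s^{[c]})|<|{\downarrow}d(s)|=|{\downarrow}d(x)|,$$
so the induction hypothesis applies. The procedure repeats at most $n$ times. ∎

**Lemma 10.** *The expected number of critical pairs is at most $6n\tau$.*

**Proof.** For $f\in E$, let $\sigma(f)$ be the expected number of $s\in\Sigma'$ with $d(s)=f$. Suppose that the class of $f$ has $h$ idempotents. The element $t_f$ contributes at most one. With probability $1/h$ the base is $f$, and then there are also $h$ elements $t_{f'}^{-1}$ and at most $\min\{\log_2|G_f|,\tau\}$ group generators in $\Sigma'$. Since $\tau\ge1$, and $\min\{u,1\}\le2(1-\exp(-u))$ for $u\ge0$,
$$\sigma(f)\le3\min\{|G_f|,\tau\}\le6\tau\bigl(1-\exp(-|G_f|/\tau)\bigr).\tag{2}$$

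Fix $e\in E$. List the idempotents strictly above $e$ as $f_1,f_2,\dots$, so that $f_i<f_j$ implies $i<j$. Put $w_j=|G_{f_1}|+\dots+|G_{f_j}|$ and $w_0=0$.

For $i<j$ we have $f_i\ge e$ and $f_i\not\ge f_j$. Hence $Y_e=Y_{f_j}$ implies that none of $z_1,\dots,z_k$ lies in $G_{f_1}\cup\dots\cup G_{f_{j-1}}$. This event has probability $(1-w_{j-1}/n)^k\le\exp(-w_{j-1}/\tau)$.

The landmarks are independent of $\Sigma'$. By (2), the expected number of critical pairs with second coordinate $e$ is therefore at most
$$\sum_j\sigma(f_j)\exp(-w_{j-1}/\tau)\le6\tau\sum_j\bigl(\exp(-w_{j-1}/\tau)-\exp(-w_j/\tau)\bigr)\le6\tau.$$
Summing over $e$ completes the proof. ∎

We next turn $\Gamma$ into a table. For $c,f\in E$, write $c\sqsubseteq f$ if $(f,c)\in\Gamma$. This implies $c\le f$. Call $e\in E$ a *witness* for $(x,y)$ if

- $e\sqsubseteq d(x)$ and $e\sqsubseteq r(y)$;
- $c\sqsubseteq e$ whenever $c\sqsubseteq d(x)$ and $c\sqsubseteq r(y)$;
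- $(x,e)\in\Gamma$ and $(y^{-1},e)\in\Gamma$.

There is at most one witness, because $\le$ is antisymmetric. The *prediction* for $xy$ is the composable product $(xe)(y^{-1}e)^{-1}$ if a witness $e$ exists, and is arbitrary otherwise.

If $e_0=d(x)r(y)$ is a witness, then the prediction is correct by Fact 7(iii). If it is not, then the failed condition exhibits a valid pair outside $\Gamma$. For the second condition, this uses the fact that $c\le d(x)$ and $c\le r(y)$ imply $c\le e_0$.

**Step 4: training.** Choose $J\in\{0,\dots,nk-1\}$ uniformly and perform $J$ rounds. In each round, sample $(x,y)$ from $\mu$ and query $e_0=d(x)r(y)$. If $e_0$ is not a witness, use Lemma 9 to find a critical pair $(s,c)\notin\Gamma$. Query $sc$, add the pair to $\Gamma$, and close $\Gamma$ under the rules. After the last round, output the predictions. Stopping at a random time is the usual way of converting a mistake bound into an error bound [7].

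**Theorem 11.** *Let $0<\varepsilon\le1$. There is a polynomial-time randomized algorithm that, given an inverse semigroup $S$ of order $n$ and samples from any distribution $\mu$ on $S\times S$, makes $O(\min\{n^2,n^{3/2}/\sqrt\varepsilon\})$ multiplication and inversion queries and outputs a table whose wrong entries have expected $\mu$-measure at most $\varepsilon$.*

**Proof.** Put $k=\lceil\sqrt{6n/\varepsilon}\,\rceil$. If $k>n$, query the whole table. Otherwise run Steps 1–4, which use $O(nk)$ queries and polynomial time.

Imagine continuing Step 4 for $nk$ rounds. Every round in which the current prediction for the sampled pair is wrong adds a new critical pair to $\Gamma$. By Lemma 10, the expected number of such rounds is at most $6n\tau$. The expected $\mu$-measure of the wrong output entries is the probability that round $J+1$ is such a round. This is at most $6n\tau/(nk)=6n/k^2\le\varepsilon$. ∎

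**Corollary 12.** *Let $|S|=n$. The following can be done in polynomial time with multiplication queries alone.*

(i) *If $S$ is an inflation of a Clifford semigroup, it can be learned to error $\varepsilon\in[0,1]$ with $O(\min\{n^2,n^{3/2}/\sqrt\varepsilon\})$ queries.*

(ii) *If $S$ is an inflation of a completely simple semigroup, it can be learned exactly and deterministically with $O(n)$ queries.*

**Proof.** In both cases $S$ is an inflation of a union of groups $K$. Since $x^j=\bar x^j$ for $j\ge2$, we have $\bar x=x^{\omega+1}$.

We first find every $x^\omega$. While there is an unmarked element $x$, run through $x,x^2,x^3,\dots$, marking each, until a marked element is reached. If that element was marked in an earlier run, its idempotent power is known and is shared by the whole current run. Otherwise the run has determined the subsemigroup generated by $x$. Each query can be charged to a newly marked element, so $n$ queries suffice.

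Another $n$ queries give every $\bar x$. We then know $K$ and the sets $G_e=\{x\in K:x^\omega=e\}$. Fact 8 gives the tables of all these groups with at most $4n$ queries.

(i) For $\varepsilon=0$, query everything. Otherwise note that all inverses in $K$ are now known. Apply Theorem 11 to $K$, taking $\mu$ to be the distribution of $(\bar x,\bar y)$ for uniform $(x,y)\in S\times S$.

(ii) Fix an idempotent $e$ and use the coordinates of Fact 6. For $x=(i,g,\lambda)\in K$,
$$(xe)^\omega=(i,1,1),\qquad exe=(1,g,1),\qquad(ex)^\omega=(1,1,\lambda).$$
So three queries per element give all coordinates. The $|I||\Lambda|\le n$ products $(1,1,\lambda)(i,1,1)=(1,p_{\lambda i},1)$ then determine the multiplication of $K$, and hence that of $S$. ∎

## 4. Hardness of learning semilattices

This section shows that Theorem 11 is optimal in both $n$ and $\varepsilon$ for $\varepsilon\le10^{-3}$, even when $\mu$ is uniform. Inversion queries give no information in a semilattice.

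**Theorem 13.** *Let $\mathbf V$ contain all finite semilattices with an identity. For $n\ge48$ and $0\le\varepsilon\le10^{-3}$,*
$$Q_{\mathbf V}(n,\varepsilon)=\Omega(\min\{n^2,n^{3/2}/\sqrt\varepsilon\}),$$
*with an absolute implied constant.*

**Proof.** Put $b=\lfloor\min\{1/(300\varepsilon),\,n/16\}\rfloor\ge3$. Let $s$ be the largest power of $2$ with $4bs^2\le n$. Then $s\ge2$ and $s^2>n/(16b)$.

Consider the $s^2$ nonvertical lines of the affine plane $\mathbb F_s^2$. Call the lines with half of the slopes *public*, and the others *private*. Each point lies on $s/2$ lines of each kind. Define a poset with least element $0$, greatest element $1$, and the following further elements:

- an atom $(P,j)$ for each point $P$ and each $j\in[2b]$;
- a coatom $(B,i)$ for each public line $B$ and each $i\in[2b]$;
- a coatom $(B,i)$ for each private line $B$ and each $i\in[b]$.

For $P\in B$, let $\pi_{P,B}$ be the identity of $[2b]$ if $B$ is public. If $B$ is private, let it be a uniformly random injection $[b]\to[2b]$, chosen independently of the others. The atoms below $(B,i)$ are the $(P,\pi_{P,B}(i))$ with $P\in B$.

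Distinct coatoms on the same line lie above no common atom, and coatoms on different lines lie above at most one. So meets exist, and we obtain a semilattice with identity. Its order is $2+\frac72bs^2\le4bs^2\le n$.

A *secret* is a triple $\theta=(P,B,i)$ with $B$ private, $P\in B$ and $i\in[b]$. There are $bs^3/2$ secrets. A query *probes* $\theta$ if one argument is $(B,i)$ and the other is either an atom $(P,j)$ or a coatom $(B',j)$ with $P\in B'\ne B$. Each query probes at most two secrets. Suppose that an algorithm makes $q$ queries in expectation, and let $q_\theta$ be its expected number of probes of $\theta$. Then $\sum_\theta q_\theta\le2q$.

Fix $\theta=(P,B,i)$ and a public line $B'$ through $P$. Consider the *segment* of the table formed by the cells $((B,i),(B',j))$ with $j\in[2b]$. It has exactly one nonzero entry, at $j=v:=\pi_{P,B}(i)$.

Condition on the algorithm's coins and on all values of the injections other than $v$. Then $v$ is uniform among $b+1$ candidates. A query that does not probe $\theta$ has an answer independent of $v$. A probe has answer $0$ unless $v$ equals one particular number determined by that probe.

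Follow the run in which all probes of $\theta$ are answered $0$. Its first $\lfloor b/4\rfloor$ probes test at most $b/4$ candidates. If it halts after at most $b/4$ probes, its output is correct on the segment for at most one candidate. So the probability that the actual run makes at most $b/4$ probes and gets the segment right is at most
$$\frac{b/4+1}{b+1}\le\frac12.$$
Remove the conditioning. By Markov's inequality, the segment contains an error with probability at least $1/2-4q_\theta/b$.

Each secret has $s/2$ segments. All these segments are disjoint, since $B$ and $B'$ determine $P$. Hence the expected number of wrong entries is at least
$$\frac s2\left(\frac{bs^3}4-\frac{8q}b\right).$$
If $q\le b^2s^3/64$, this is at least $bs^4/16$, and the error is at least $1/(256b)>\varepsilon$. An algorithm with error at most $\varepsilon$ therefore has
$$q>\frac{b^2s^3}{64}>\frac{\sqrt b\;n^{3/2}}{4096}.\qquad∎$$

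## 5. Seven obstructions

Define four semigroups.

- $A_1=\{a,b,c,0\}$ has $ab=ba=c$, and all other products are $0$.
- $A_2$ is $L_2$ with a zero adjoined.
- $A_3=\{e,a,0\}$ has $ee=e$ and $ea=a$, and all other products are $0$.
- $A_4=\{a,l,u,v\}$ has $al=v$, $aa=au=av=u$, and $xy=x$ for $x\ne a$.

The *obstructions* are these four and the duals of $A_2$, $A_3$ and $A_4$. We show that each forces quadratic complexity, and then describe the pseudovarieties that avoid them all.

**Lemma 14.** *Let a table on a fixed set depend on $D$ independent symbols, each uniform over $k$ values. Suppose that each cell depends on at most one symbol. Suppose also that, for each symbol, at least $w$ cells are injective functions of it. Then an algorithm making $q$ queries in expectation gets at least $w(D-q)(1-1/k)$ cells wrong in expectation.*

**Proof.** With each answer, reveal the symbol on which the queried cell depends, if there is one. In expectation at least $D-q$ symbols are never revealed. Given the coins and the transcript, each of them is still uniform, so each of its $w$ cells is wrong with probability at least $1-1/k$. ∎

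**Lemma 15.** *Let $\mathbf V$ be a pseudovariety of semigroups.*

(i) *If $\mathbf V$ has a nilpotent member that is not null, then $A_1\in\mathbf V$.*

(ii) *If $\mathbf V$ has a member satisfying $xyz=xy$ but not $xy=xz$, then $A_4\in\mathbf V$.*

(iii) *If $\mathbf V$ contains an obstruction, then for every $m$ it contains semigroups $T(M)$, indexed by $M\in\{0,1\}^{m\times m}$, on a common set of size at most $6m$. Each cell depends on at most one bit of $M$, and each bit is determined by some cell.*

**Proof.** We construct a family $T_i(M)$ for each $A_i$ and check membership by Fact 5. The duals are handled by reversing the multiplication. In each identity $w=w'$ below, the two words are distinct.

*The family $T_1(M)$.* Take elements $a_1,\dots,a_m,b_1,\dots,b_m,c,0$. Put $a_ib_j=b_ja_i=c$ if $M_{ij}=1$, and let all other products be $0$. This operation is commutative, and all squares and triple products vanish.

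Let $A$ be nilpotent but not null, and let $w=w'$ hold in $A$. Neither word is a single letter, since $A$ is nontrivial and $A\ne A^2$. Suppose that $w=xy$ with distinct letters $x,y$. If $w'$ had length at least three, then $A^2=A^3$ and $A$ would be null. If $w'$ omitted $x$ or $y$, then setting that letter to zero would show that $w'$ vanishes identically, and again $A$ would be null. So $w'=yx$.

In every identity of $A$ other than commutativity, each side is therefore the square of a letter or has length at least three. Thus $T_1(M)$ satisfies all identities of $A$. This applies to $A=A_1$. It also proves (i), because $A_1$ is $T_1(M)$ for $m=1$ and $M_{11}=1$.

*The family $T_2(M)$.* Let $F=\{\top,\bot\}\cup[m]$ be the semilattice with greatest element $\top$, least element $\bot$ and an antichain $[m]$ between them. Let
$$X=\{x_i:i\in[m]\}\cup\{u_{j,\beta}:j\in[m],\ \beta\in\{0,1\}\}\cup\{0\},$$
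and put $\gamma(x_i)=\top$, $\gamma(u_{j,\beta})=j$ and $\gamma(0)=\bot$. Define
$$\top*x=x,\qquad j*x_i=u_{j,M_{ij}},\qquad j*u_{j,\beta}=u_{j,\beta},$$
and let $f*x=0$ in all other cases. Then
$$f*(g*x)=(fg)*x,\qquad\gamma(f*x)=f\gamma(x),\qquad\gamma(x)*x=x.$$

Let $T_2(M)$ be $X$ with the product $xy=\gamma(y)*x$. Any bracketing of $y_1\cdots y_l$ gives $(\gamma(y_1)\cdots\gamma(y_l))*y_1$. So the product is associative, and the value of a word depends only on its first letter and its set of letters. The two sides of an identity of $A_2$ agree in both respects, because $A_2$ contains $L_2$ and $U$. The product $x_iu_{j,0}$ determines $M_{ij}$.

*The family $T_3(M)$.* Take $F\cup X$, identifying $\bot$ with $0$. Keep the product of $F$, put $fx=f*x$ for $f\in F$ and $x\in X$, and let every product with left factor in $X$ be $0$. A triple product is $0$ under both bracketings if either of its first two factors lies in $X$. In the other cases associativity follows from the laws above.

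The value of a word is $0$ if a position other than the last holds an element of $X$. Otherwise all factors except possibly the last lie in the semilattice $F$. So the value depends only on the set of letters and on which letter, if any, occurs solely in the last position.

The two sides of an identity of $A_3$ agree in both respects. For the first, use $\{e,0\}\cong U$. For the second, substitute $a$ for the letter in question and $e$ for all others. The product $j\,x_i$ determines $M_{ij}$.

*The family $T_4(M)$.* Take elements $a_1,\dots,a_m,l_1,\dots,l_m,u_0,u_1$. Put $xy=x$ unless $x$ is some $a_i$. Put $a_il_j=u_{M_{ij}}$, and $a_iy=u_0$ for all other $y$. Then $(xy)z=xy=x(yz)$.

Let $A$ satisfy $xyz=xy$ and contain elements with $ab\ne ab'$. The semigroup $A^2$ is left zero and nontrivial, and $a\notin A^2$. So if $w=w'$ holds in $A$, both words have length at least two and begin with the same letter $x$. The identity then reduces to $xy=xt$, where $y$ and $t$ are the second letters. If these letters were distinct, one of them would differ from $x$ and occur on one side only. Products in $A$ would then be independent of their right factor, a contradiction.

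Thus $w$ and $w'$ have the same first two letters, and $T_4(M)$ satisfies $w=w'$. This applies to $A=A_4$. It also proves (ii), because $A_4$ is $T_4(M)$ for $m=1$ and $M_{11}=1$.

The four families have orders $2m+2$, $3m+1$, $4m+2$ and $2m+2$. In each of them, every cell depends on at most one bit. ∎

**Theorem 16.** *If a pseudovariety $\mathbf V$ contains an obstruction, then $Q_{\mathbf V}(n,\varepsilon)\ge\lfloor n/6\rfloor^2/2$ for $0\le\varepsilon\le10^{-3}$.*

**Proof.** We may assume $m=\lfloor n/6\rfloor\ge1$. Choose $M$ uniformly in Lemma 15(iii). By Lemma 14, an algorithm with at most $m^2/2$ expected queries has error at least $(m^2/4)/(6m)^2=1/144$. ∎

**Theorem 17.** *Let $\mathbf V$ be a pseudovariety containing no obstruction. If $U\notin\mathbf V$, then every member is an inflation of a completely simple semigroup. If $U\in\mathbf V$, then every member is an inflation of a Clifford semigroup.*

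**Proof.** Let $S\in\mathbf V$, and let $I$ be the ideal generated by its idempotents. The only idempotent of the Rees quotient $S/I$ is its zero, so $S/I$ is nilpotent. By Lemma 15(i) it is null, that is, $S^2\subseteq I$. In both cases we shall prove
$$xy=x^{\omega+1}y^{\omega+1}\qquad(x,y\in S).\tag{3}$$

*Case 1: $U\notin\mathbf V$.* Let $K$ be the minimal ideal of $S$. An idempotent $e\notin K$ would give $\{e,(eze)^\omega\}\cong U$ for any $z\in K$. Hence $I=K$.

The semigroup $S$ acts by left multiplication on the family $\{zK:z\in K\}$. By Fact 6, each $z\in K$ acts as the constant map with value $zK$. The resulting semigroup of maps belongs to $\mathbf V$ and contains every constant map. It satisfies $xyz=xy$, because $S^2\subseteq K$. By Lemma 15(ii) it also satisfies $xy=xz$. Substituting constant maps for $y$ and $z$ shows that every $x\in S$ acts as a constant map.

The value of this map is $x\cdot x^\omega K=x^\omega K$. For $y\in S$, put $f=(xy)^\omega\in K$. Then $xy=xyf\in x(yfK)=x^\omega K$, so $x^\omega xy=xy$. Dually, $xyy^\omega=xy$. This proves (3). The map $x\mapsto x^{\omega+1}$ takes values in $K$ and fixes $K$, so $S$ is an inflation of $K$.

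*Case 2: $U\in\mathbf V$.* Since $A_2$ is a Rees quotient of $L_2\times U$, we have $L_2\notin\mathbf V$. Dually, $R_2\notin\mathbf V$.

We first show that idempotents are central. Let $e$ be idempotent and put $u=xe$, so that $ue=u$. Suppose that $eu\ne u$.

If $u$ is a group element, put $f=u^\omega$. Then $fe=f$, so $\{f,ef\}$ is a left zero semigroup. This forces $ef=f$, and hence $eu=efu=u$, a contradiction. So $u\ne u^j$ for all $j\ge2$.

The subsemigroup generated by $e$ and $u$ is $\{e,u\}\cup J$, where
$$J=\{u^j:j\ge2\}\cup\{eu^j:j\ge1\}$$
is an ideal of it. We have $u\notin J$, since $u=eu^j$ would imply $eu=u$. We have $e\notin J$, since otherwise $u=ue\in uJ\subseteq\{u^j:j\ge2\}$. Also $e\ne u$. The Rees quotient by $J$ is therefore the dual of $A_3$, a contradiction. Thus $xe=exe$. Dually $ex=exe$, so $e$ is central.

Next let $u=xy$. As $u\in I$, there is an idempotent $e$ with $eu=ue=u$. If $u$ is not a group element, then collapsing $\{u^j:j\ge2\}$ in the subsemigroup generated by $e$ and $u$ gives the monoid
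$$C=\{1,u,0\},\qquad u^2=0.$$
In the subsemigroup of $C\times C$ generated by $(u,1)$ and $(1,u)$, collapsing the pairs with a zero coordinate gives $A_1$. This is impossible. So $S^2$ is exactly the set of group elements of $S$, and it is a Clifford semigroup.

Finally, put $f=(xy)^\omega$. In the finite monoid $fS$, the product $(fx)(fy)=xy$ is a unit, so both factors are units. Thus $fx^\omega=fy^\omega=f$, and
$$xy=fxy=x^\omega(fxy)y^\omega=x^{\omega+1}y^{\omega+1}.$$
This proves (3), and $S$ is an inflation of $S^2$. ∎

## 6. The classification for semigroups

One more lower bound is needed.

**Lemma 18.** *Let $S$ have order $n\ge5$. Suppose that every element occurs in at most $2n$ cells of its table, and that $xy\notin\{x,y\}$ for at least a third of the cells. Then learning a uniformly random relabelling of $S$ to error $10^{-3}$ takes at least $n/1000$ queries in expectation.*

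**Proof.** Stop an algorithm with $q$ expected queries if it attempts more than $n/100$ of them, and let it output anything. This increases its error by at most $100q/n$.

Let $W$ be the set of labels in the transcript, so that $|W|\le3n/100$. At most $0.06n^2$ products lie in $W$. So more than $n^2/4$ cells $(x,y)$ have $xy\notin W\cup\{x,y\}$. Given the coins, the transcript and this event for a particular cell, symmetry makes $xy$ uniform among the labels outside $W\cup\{x,y\}$. There are at least two such labels. The stopped algorithm therefore has error at least $1/8$, and $100q/n\ge1/8-10^{-3}$. ∎

**Theorem 19.** *Let $\mathbf V$ be a pseudovariety of finite semigroups. As $n\to\infty$, the following hold uniformly for $0\le\varepsilon\le10^{-3}$, with constants depending at most on $\mathbf V$.*

(i) *If the members of $\mathbf V$ are all left zero, all right zero, or all null, then $Q_{\mathbf V}(n,\varepsilon)\le1$.*

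(ii) *Otherwise, if they are all inflations of completely simple semigroups, then $Q_{\mathbf V}(n,\varepsilon)=\Theta(n)$.*

(iii) *Otherwise, if they are all inflations of Clifford semigroups, then $Q_{\mathbf V}(n,\varepsilon)=\Theta(\min\{n^2,n^{3/2}/\sqrt\varepsilon\})$.*

(iv) *Otherwise, $Q_{\mathbf V}(n,\varepsilon)=\Theta(n^2)$.*

*Case (iv) holds if and only if $\mathbf V$ contains an obstruction. All the upper bounds are attained in polynomial time.*

**Proof.** Case (i) is immediate. The other upper bounds follow from Corollary 12 or from querying the whole table.

In case (ii), we claim that $\mathbf V$ contains a nontrivial group or at least two of $L_2$, $R_2$ and $N_2$. Suppose that it contains no nontrivial group. By Fact 6, every $S\in\mathbf V$ is then an inflation of some $K\cong L_a\times R_b$. If $a>1$, then $L_2\in\mathbf V$. If $b>1$, then $R_2\in\mathbf V$. If $S\ne K$, then $N_2\in\mathbf V$. If at most one of these three semigroups belonged to $\mathbf V$, we would be in case (i). This proves the claim.

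Consequently $\mathbf V$ contains one of the families
$$\mathbb Z_p^{\,m}\ \ (p\text{ a fixed prime}),\qquad L_m\times R_m,\qquad L_m\times N_2,\qquad R_m\times N_2.$$
For large $m$, each satisfies the hypotheses of Lemma 18. Each family has a member whose order is at most $n$ and within a constant factor of $n$. This gives the lower bound $\Omega(n)$.

In case (iii), some member is an inflation of a Clifford semigroup that is not a group. It has two distinct commuting idempotents, so $U\in\mathbf V$. By Fact 5, $\mathbf V$ contains all finite semilattices, and Theorem 13 applies.

In case (iv), Theorem 17 shows that $\mathbf V$ contains an obstruction, and Theorem 16 gives the lower bound. Conversely, an obstruction forces $Q_{\mathbf V}(n,10^{-3})=\Omega(n^2)$, which rules out cases (i)–(iii). ∎

## 7. A zero–one law for monoids

For monoids, the quadratic case always has the strong form of hardness found by Chang [5] for commutative aperiodic monoids.

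**Theorem 20.** *Let $\mathbf V$ be a nontrivial pseudovariety of finite monoids, and let $0\le\varepsilon\le10^{-3}$.*

(i) *If all members are groups, then $Q_{\mathbf V}(n,\varepsilon)=\Theta(n)$.*

(ii) *If all members are Clifford but not all are groups, then $Q_{\mathbf V}(n,\varepsilon)=\Theta(\min\{n^2,n^{3/2}/\sqrt\varepsilon\})$.*

(iii) *If some member is not Clifford, then for every $\delta>0$ there is $c>0$ with the following property. For all large $n$, any algorithm making at most $cn^2$ expected queries on the members of order at most $n$ recovers an expected fraction at most $\delta$ of the table of one of them.*

**Proof.** The upper bounds in (i) and (ii) come from Corollary 12. In (i), $\mathbf V$ contains all the groups $\mathbb Z_p^{\,m}$ for some prime $p$, and Lemma 18 applies. In (ii), some member has an idempotent other than its identity. So $\mathbf V$ contains $U$, hence all semilattices with identity, and Theorem 13 applies.

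For (iii), take a member that is not Clifford. If it has an element $u$ that is not a group element, then the submonoid generated by $u$ maps onto the monoid $C$ from the proof of Theorem 17. Otherwise it contains $L_2$ or $R_2$ by Fact 6. Up to duality, $\mathbf V$ therefore contains $C$ or the monoid $L_2^1$ obtained by adjoining an identity to $L_2$. Fix an integer $k\ge2$.

*Case 1: $C\in\mathbf V$.* Put $m=n-k-2$. Take an identity $1$ and elements $0,a_1,\dots,a_m,c_1,\dots,c_k$. For each unordered pair $\{i,j\}$ of distinct indices, choose $M_{ij}\in[k]$ uniformly and independently, and put $a_ia_j=a_ja_i=c_{M_{ij}}$. All other products not involving $1$ are $0$.

This is a commutative monoid satisfying $x^2=x^3$. In an identity of $C$, each letter occurs equally often on the two sides or at least twice on both. So our monoid lies in $\mathbf V$ by Fact 5. Lemma 14, with $D=\binom m2$ and $w=2$, gives error at least
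$$(1-1/k)(1-2c)-o(1).$$

*Case 2: $L_2^1\in\mathbf V$.* Put $m=\lfloor(n-1)/(k^2+k)\rfloor$. For each $j\in[m]$, take $k^2$ *upper* elements and $k$ *lower* elements $z_{j,1},\dots,z_{j,k}$, all said to have *type* $j$. For each ordered pair $(j,i)$ of distinct types, choose $M_{ji}\in[k]$ uniformly and independently. Put $xy=x$ if $x$ is lower. If $x$ is upper of type $j$, put
$$xy=\begin{cases}x&\text{if }y\text{ is upper of type }j,\\ y&\text{if }y\text{ is lower of type }j,\\ z_{j,M_{ji}}&\text{if }y\text{ has type }i\ne j.\end{cases}$$

We check that $(xy)t=x(yt)$. Note that a product has the type of its left factor. If $x$ is lower, both sides equal $x$. So let $x$ be upper of type $j$.

- If $y$ has type $i\ne j$, both sides equal $z_{j,M_{ji}}$.
- If $y$ is lower of type $j$, both sides equal $y$.
- If $y$ and $t$ are both upper of type $j$, both sides equal $x$.
- If $y$ is upper of type $j$ and $t$ is not, then $yt=xt$ is lower of type $j$, and both sides equal $xt$.

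Every element is idempotent. Each product $xy$ is lower or equal to $x$, so $xyx=xy$. Both laws survive when we adjoin an identity. In the resulting monoid, of order at most $n$, the value of a word therefore depends only on the list of its letters in order of first occurrence. The two sides of an identity of $L_2^1$ have the same such list. So the monoid lies in $\mathbf V$ by Fact 5.

Lemma 14, with $D=m(m-1)$ and $w=k^4$, gives error at least
$$(1-1/k)\left(\frac{k^2}{(k+1)^2}-ck^4\right)-o(1).$$

In both cases, take $k$ large and then $c$ small. For all large $n$, the error averaged over $M$ exceeds $1-\delta$, so it does so for some fixed $M$. ∎

Letting $\varepsilon\to0$ slowly in (i) and (ii) shows that $o(n^2)$ queries recover an expected $1-o(1)$ fraction of the table of every Clifford monoid. By (iii), in every pseudovariety of monoids with a member that is not Clifford, they recover only an expected $o(1)$ fraction in the worst case.

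## Appendix. Proof of Fact 8

We use Dimino's enumeration of cosets (see [4]). Start with the trivial subgroup $H_0$. Suppose that the table of $H_i=\langle s_1,\dots,s_i\rangle\ne G$ is known. Choose $s_{i+1}\notin H_i$ and put $H_{i+1}=\langle H_i,s_{i+1}\rangle$.

List the right cosets of $H_i$ in $H_{i+1}$, starting from the representative $1$. When a representative $t$ is found, query $ht$ for all $h\in H_i$. For each representative $t$, also query $ts_j$ for all $j\le i+1$. Whenever $ts_j$ lies outside the cosets listed so far, make it a new representative.

At the end, each $ts_j$ is known in the form $h't'$, with $h'\in H_i$ and $t'$ a representative. Hence $(ht)s_j=(hh')t'$ is known. Right multiplication by the generators determines the table of $H_{i+1}$.

Since $|H_i|\ge2^i\ge i+1$, this stage uses at most
$$[H_{i+1}:H_i]\,(|H_i|+i+1)\le2|H_{i+1}|$$
queries. The order at least doubles at each stage. So there are at most $\log_2|G|$ stages and at most $4|G|$ queries in total. ∎
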